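\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcounter{thm}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{theorem}[thm]{Theorem}
\newtheorem{corollary}[thm]{Corollary}

\newcommand{\KL}{\mathrm{KL}}
\newcommand{\E}{\mathbb E}
\newcommand{\cH}{{\cal H}}
\newcommand{\cF}{{\cal F}}

\begin{document}

\title{Chained PAC-Bayesian Inequalities for Martingales}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The PAC-Bayes-Bernstein inequality of Seldin et al.\ bounds a weighted average of martingales through the KL-divergence of the weights from a reference distribution. It pays this price in full even when the martingales are nearly identical. We prove a multi-level inequality that exploits their similarity, measured by the quadratic variation of their differences on the observed path. With one level it is the inequality of Seldin et al., with the same constants. It holds at all times simultaneously and has a version for arbitrary square-integrable increments, in which the information and variance coefficients are optimal for every number of levels.

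We then show that the levels can be tuned on the sample, and derive a closed-form bound that can be finite even when the KL-divergence is infinite. Its leading constant is $2/\ln 5<1.243$. A feedback construction shows that no constant below $1.164$ is possible.
\end{abstract}

\begin{IEEEkeywords}
Martingales, Bernstein's inequality, PAC-Bayesian bounds, chaining, rate-distortion theory.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{S}{equential} estimation often produces a family of martingales $\bar M_n(h)$, $h\in\cH$, in which the members of interest are chosen after the data have been seen. Seldin, Laviolette, Cesa-Bianchi, Shawe-Taylor, and Auer \cite{SLC12} showed how to control the averages $\langle \bar M_n,\rho\rangle=\int \bar M_n\,d\rho$ for all distributions $\rho$ at once. For increments bounded by $K$, predictable variances $\bar V_n$, a reference distribution $\pi$, and $0<\lambda\le 1/K$, their PAC-Bayes-Bernstein inequality states that with probability at least $1-\delta$, for all $\rho$,
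\begin{equation}
|\langle \bar M_n,\rho\rangle|\le\frac{\KL(\rho\|\pi)+\ln\frac2\delta}{\lambda}+(e-2)\lambda\langle \bar V_n,\rho\rangle .
\label{eq:source}
\end{equation}

This inequality allows any dependence between the martingales, but it does not benefit from it. Consider importance-weighted evaluation of policies. Two policies that agree on most of the observed contexts have almost the same estimates, yet the information needed to tell them apart is charged at the full rate $1/\lambda$. When sampling is adaptive, we do not know beforehand which policies will be close, so they cannot be merged in advance.

We let $h$ be described in $m$ stages of increasing accuracy. Suppose that stage $k$ uses $\Delta I_k$ nats and reduces the unexplained quadratic variation by $\Delta D_k$. For $0<\lambda_1<\dots<\lambda_m$ we prove that
\begin{equation}
|\langle \bar M_n,\rho\rangle|\le\frac{\ln\frac2\delta}{\lambda_1}+\sum_{k=1}^m\left(\frac{\Delta I_k}{\lambda_k}+\frac{\lambda_k}{2}\Delta D_k\right).
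\label{eq:intro}
\end{equation}
The case $m=1$ is \eqref{eq:source}. With more stages, fine detail is charged at a lower rate than coarse detail, and no factor is lost in the constants or in the confidence level. The stages may depend on the sample.

Like \eqref{eq:source}, the proof uses the change of measure inequality of Donsker and Varadhan \cite{DV75}. The usual way to combine it with chaining is to bound each link of the chain separately, which loses constant factors. We apply it to weighted partial sums of the links. An exact identity for quadratic forms then adds up their variances without a triangle inequality, and without any orthogonality between the links. Since the identity is deterministic, the metric may be random.

PAC-Bayesian analysis \cite{McA99} was combined with chaining by Audibert and Bousquet \cite{AB07} and by Clerico et al.\ \cite{CSDD22}, for independent samples. Chained mutual information, multi-level relative entropy, and randomized approximations appear in \cite{AAV18}, \cite{AA20}, and \cite{ZTL22}, respectively. Liu \cite{Liu25,Liu26} studied rate-distortion integrals for Gaussian and sub-Gaussian processes, including their truncation by mutual information, and the functional in our closed-form bound is of this type. For martingales, the closest work is the majorizing measure bound of Block, Dagan, and Rakhlin \cite{BDR21}, along with the refinements of \eqref{eq:source} in \cite{Bal15,HG22,CWR23,RTS24}. Section~\ref{sec:comparison} compares these results with ours.

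\section{Main Results}

We begin with an identity for a single chain of approximations. The PAC-Bayesian inequalities and the lower bounds follow. Proofs are collected in the appendices.

Let $\cH$ be a standard Borel space and $(\cF_i)_{i\ge0}$ a filtration. Let $\bar Z_i:\cH\to\mathbb R$ be random functions, jointly measurable with respect to $\cF_i$ and the Borel sets of $\cH$. We fix regular conditional distributions given $\cF_{i-1}$ and assume that under them every $\bar Z_i(h)$ has mean zero and a finite second moment.

For a formal linear combination $\theta=\sum_jc_jh_j$ of finitely many points of $\cH$, put $|\theta|_1=\sum_j|c_j|$ and
\[
\bar Z_i(\theta)=\sum_jc_j\bar Z_i(h_j),\qquad
\bar M_n(\theta)=\sum_{i=1}^n\bar Z_i(\theta),\qquad
\bar V_n(\theta)=\sum_{i=1}^n\E\big[\bar Z_i(\theta)^2\,\big|\,\cF_{i-1}\big].
\]
We treat two settings together.
\begin{itemize}
\item[(B)] \emph{Bounded increments.} For some $K>0$ we have $|\bar Z_i(h)|\le K$ for all $i$ and $h$. We put $\|\theta\|_n^2:=2(e-2)\bar V_n(\theta)$.
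\item[(U)] \emph{Unbounded increments.} There is no further assumption. We put $\|\theta\|_n^2:=\frac13\sum_{i=1}^n\bar Z_i(\theta)^2+\frac23\bar V_n(\theta)$. In all formulas $K$ is to be read as $0$, with $1/0=\infty$ and $0\cdot\infty=0$.
\end{itemize}
In both settings $\|\cdot\|_n^2$ is a random positive semidefinite quadratic form. Thus $\|h-g\|_n$ is a random pseudometric on $\cH$, determined by the martingale $\bar M(h)-\bar M(g)$.

\subsection{An Identity for Individual Chains}

\begin{lemma}
\label{lem:identity}
Let $\|\cdot\|^2$ be a positive semidefinite quadratic form on a real vector space. Let $x,x_1,\dots,x_N$ be vectors, $x_0=0$, and $0=\lambda_0<\lambda_1<\dots<\lambda_N$. Define
\[
\theta_k=\sum_{j=1}^k\lambda_j(x_j-x_{j-1}),\qquad A_k=\theta_k+\lambda_k(x-x_k),
\]
and $w_k=1/\lambda_k-1/\lambda_{k+1}$ for $k<N$. Then
\begin{align}
\sum_{k=1}^{N-1}w_k\theta_k+\frac{A_N}{\lambda_N}&=x,\label{eq:id1}\\
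\sum_{k=1}^{N-1}w_k\|\theta_k\|^2+\frac{\|A_N\|^2}{\lambda_N}&=\sum_{k=1}^N(\lambda_k-\lambda_{k-1})\|x-x_{k-1}\|^2.\label{eq:id2}
\end{align}
\end{lemma}

This is a discrete form of the classical fact that the identity minus Hardy's averaging operator is an isometry of $L^2(0,\infty)$ \cite{BHS65}. It writes $x$ as a combination of vectors $\theta_k$, where $\theta_k$ depends only on the first $k$ approximations.

\subsection{Chained PAC-Bayesian Inequalities for Weighted Averages of Martingales}

Let $m\in\{1,2,\dots,\infty\}$ and let $\Pi$ be a distribution over $\cH^m$. A \emph{chain for $\rho$} is a joint distribution of $H\sim\rho$ and a sequence $(H_k)$ in $\cH^m$, such that $H_m=H$ if $m$ is finite. Expectations over chains are taken with the sample held fixed. Let $I_k$ be the KL-divergence of the law of $(H_1,\dots,H_k)$ from the corresponding marginal of $\Pi$, and let $I_0=0$. Put
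\[
D_k=\E\|H-H_k\|_n^2,\qquad D_0=\sigma^2:=\int\|h\|_n^2\,\rho(dh).
\]

\begin{theorem}
\label{thm:fixed}
Fix $m$, $\Pi$, and $m$ numbers $0<\lambda_1<\lambda_2<\cdots$ with $(2\lambda_k-\lambda_1)K\le1$ for all $k$. If $m=\infty$, assume that $\lambda_k\to\infty$. Put $\lambda_0=0$. For any $\delta\in(0,1)$, with probability at least $1-\delta$, for all $n$, all $\rho$, and all chains for $\rho$ with finite $I_k$ and $D_k$:
\begin{equation}
|\langle \bar M_n,\rho\rangle|\le\frac{\ln\frac2\delta}{\lambda_1}+\sum_{k=1}^m\left(\frac{I_k-I_{k-1}}{\lambda_k}+\frac{\lambda_k-\lambda_{k-1}}2D_{k-1}\right).
\label{eq:fixed}
\end{equation}
\end{theorem}

For finite $m$, summation by parts turns \eqref{eq:fixed} into \eqref{eq:intro}, with $\Delta I_k=I_k-I_{k-1}$ and $\Delta D_k=D_{k-1}-D_k$.

Theorem~\ref{thm:fixed} requires a reference distribution over chains and fixed $\lambda_k$. The next result needs only a distribution $\pi$ over $\cH$, and all other choices can be made on the sample.

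Let $H\sim\rho$. An \emph{approximation step} is a Markov kernel $Q$ from $\cH$ to $\cH$. It produces $G\sim Q_H$, and has rate $r=\E\,\KL(Q_H\|\pi)$ and distortion $d=\E\|H-G\|_n^2$. The \emph{exact step} produces $G=H$, and has rate $\KL(\rho\|\pi)$ and distortion $0$. A \emph{plan} is a sequence of steps with rates $r_j$ and distortions $\sigma^2=d_0\ge d_1\ge d_2\ge\cdots$, together with numbers $0<\lambda_1\le\lambda_2\le\cdots$. It must be of one of two kinds:
\begin{itemize}
\item finitely many approximation steps (possibly none) followed by the exact step, with all $\lambda_j\le1/(2K)$;
\item in setting (U) only, infinitely many approximation steps, with $\lambda_j\to\infty$ and $d_j\to0$.
\end{itemize}
Finally, let
\[
\ell=\ln\frac3\delta+2\ln\big(2+|\log_2\sigma|\big).
\]

\begin{theorem}
\label{thm:tuned}
Fix $\pi$ and $\delta\in(0,1)$. With probability at least $1-\delta$, for all $n$, all $\rho$ with $0<\sigma<\infty$, and all plans:
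\begin{equation}
|\langle \bar M_n,\rho\rangle|\le\frac{\ell}{\lambda_1}+\sum_j\left(\frac{r_j}{\lambda_j}+\frac{\lambda_j}2(d_{j-1}-d_j)\right)+2\sigma+2K .
\label{eq:tuned}
\end{equation}
\end{theorem}

The additive price $2\sigma+2K$ does not depend on the number of tuned parameters. A suitable plan gives a closed-form bound. For $\beta>0$ define
\begin{align*}
F_\beta(h)&=-\ln\int e^{-\beta^2\|h-g\|_n^2/2}\,\pi(dg),\\
\Phi(\beta)&=\min\left\{\frac{\beta^2\sigma^2}2,\ \KL(\rho\|\pi),\ \langle F_\beta,\rho\rangle\right\},\qquad
J_n(\rho)=\int_0^\infty\frac{\Phi(\beta)}{\beta^2}\,d\beta .
\end{align*}

\begin{theorem}[Chained PAC-Bayes-Bernstein Inequality]
\label{thm:closed}
Fix $\pi$ and $\delta\in(0,1)$. With probability at least $1-\delta$, for all $n$ and all $\rho$ with $0<\sigma<\infty$:
\begin{equation}
|\langle \bar M_n,\rho\rangle|\le\frac{2}{\ln5}J_n(\rho)+\sigma\big(\sqrt{2\ell}+2\big)+2K\big(\KL(\rho\|\pi)+\ell+1\big).
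\label{eq:closed}
\end{equation}
In setting (U) the last term is absent.
\end{theorem}

Keeping only the first two entries of the minimum gives $J_n(\rho)\le\sigma\sqrt{2\KL(\rho\|\pi)}$. The third entry accounts for the similarity of the martingales. It can be bounded through the balls $B_n(h,\varepsilon)=\{g:\|h-g\|_n\le\varepsilon\}$.

\begin{corollary}
\label{cor:balls}
The first term on the right of \eqref{eq:closed} is at most
\[
3.52\int_0^\sigma\sqrt{R(\varepsilon)}\,d\varepsilon,\qquad\text{where}\quad
R(\varepsilon)=\min\left\{\KL(\rho\|\pi),\ \int\ln\frac1{\pi(B_n(h,\varepsilon))}\,\rho(dh)\right\}.
\]
\end{corollary}

\subsection{Lower Bounds}

The following statements hold for every $\delta\in(0,1)$. They are witnessed by finite families whose increments are predictable multiples of independent random signs.

\begin{theorem}
\label{thm:lower}
Consider setting (U).
\begin{itemize}
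\item[(a)] For every finite $m$ and all $0<\lambda_1<\dots<\lambda_m$, Theorem~\ref{thm:fixed} in the form \eqref{eq:intro} becomes false if any one of the $2m$ terms of the sum is multiplied by a constant smaller than $1$.
\item[(b)] For every $\eta>0$, Theorem~\ref{thm:tuned} becomes false if $r_2$ is replaced by $r_2-\eta r_1$.
\item[(c)] Theorem~\ref{thm:closed} becomes false if $2/\ln5=1.2426\ldots$ is replaced by a constant smaller than $1/(4-4\arctan1)=1.1649\ldots$, even if the other terms are multiplied by an arbitrary constant.
\end{itemize}
\end{theorem}

Part (b) explains why Theorem~\ref{thm:tuned} has rates where Theorem~\ref{thm:fixed} has increments. When only $\pi$ is given, a coarse description of $h$ need not reduce the price of a fine one.

\section{Comparison of the Inequalities}
\label{sec:comparison}

We recall the earlier bounds, and then compare ours with those based on divergences and those based on chaining.

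\subsection{Background}

Inequality \eqref{eq:source} is Theorem 7 of \cite{SLC12}. Theorem 8 there tunes $\lambda$ over a geometric grid with ratio $c>1$ and size $\nu$ of order $\ln n/\ln c$. When the optimal $\lambda$ is at most $1/K$, it gives
\begin{equation}
|\langle \bar M_n,\rho\rangle|\le(1+c)\sqrt{(e-2)\langle \bar V_n,\rho\rangle\left(\KL(\rho\|\pi)+\ln\tfrac{2\nu}\delta\right)}.
\label{eq:source2}
\end{equation}
Balsubramani \cite{Bal15} gave a time-uniform version with an iterated logarithm of the variance. Haddouche and Guedj \cite{HG22} and Chugg, Wang, and Ramdas \cite{CWR23} obtained time-uniform versions for unbounded increments, and the choice of $\lambda$ in such bounds is studied in \cite{RTS24}. In each of these refinements the complexity term is at least of order $\sigma\sqrt{\KL(\rho\|\pi)}$, for the respective variance proxy $\sigma^2$. For independent bounded samples, Kuzborskij et al.\ \cite{KJW24} replaced the KL-divergence by another $f$-divergence, which can be much smaller. It too depends only on $d\rho/d\pi$.

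Block, Dagan, and Rakhlin \cite{BDR21} consider $\bar Z_i(h)=\xi_ih(x_i)$, with independent signs $\xi_i$, predictable $x_i$, and $[0,1]$-valued functions $h$. In our notation, and with its truncation parameter set to zero, their theorem states that with probability at least $1-\delta$,
\begin{equation}
\sup_h\bar M_n(h)\le C\inf_\pi\,\sup_{h,\ \xi\in\{\pm1\}^n}\int_0^{\sqrt n}\sqrt{\ln\frac1{\pi(B_n(h,\varepsilon))}}\,d\varepsilon+C\sqrt{n\ln\frac1\delta},
\label{eq:BDR}
\end{equation}
where $C$ is an unspecified universal constant.

\subsection{Comparison}

\subsubsection*{Comparison with Bounds Based on Divergences}

In setting (B) with $m=1$, Theorem~\ref{thm:fixed} is \eqref{eq:source}, with the same range of $\lambda$. In Theorem~\ref{thm:tuned}, the plan consisting of the exact step with $\lambda_1=\sqrt{2(\KL(\rho\|\pi)+\ell)}/\sigma$ gives
\[
|\langle \bar M_n,\rho\rangle|\le\sigma\sqrt{2(\KL(\rho\|\pi)+\ell)}+2\sigma+2K,
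\]
provided that $\lambda_1\le1/(2K)$. In setting (B) the leading term has the form of \eqref{eq:source2}, with $2$ in place of $1+c$.

Longer plans can improve the order of the bound. Let $\cH$ consist of the $1$-Lipschitz functions from $[0,1]$ to $[1,2]$. Let $\bar Z_i(h)=\xi_ih(x_i)$ in setting (U), so that $n\le\sigma^2\le4n$. In the uniform norm, $\cH$ has $2^{-k}$-nets of logarithmic size $O(2^k)$ \cite{KT59}. Let $\pi$ mix the uniform distributions on these nets with weights $2^{-k}$. Then $R(\varepsilon)=O(\sqrt n/\varepsilon)$, and Corollary~\ref{cor:balls} gives $O(\sqrt{n\ell})$ for every $\rho$. In contrast, for any reference distribution and any $2^n$ members of $\cH$, the point mass at one of them has KL-divergence at least $n\ln2$. For that point mass, \eqref{eq:source} and its refinements above are at least of order $n$.

The term $2K\,\KL(\rho\|\pi)$ in \eqref{eq:closed} cannot be deleted in setting (B). Let $X_1,\dots,X_n$ be independent and uniform on a set of $n^3$ points, and let $\pi$ be uniform on sequences $h=(h_1,\dots,h_n)$ of such points. Put $\bar Z_i(h)=\mathbf 1\{X_i=h_i\}-n^{-3}$. At $h=(X_1,\dots,X_n)$ the martingale is close to $n$, while the other terms of \eqref{eq:closed} are $O(\ln\ln n)$. Setting (U) avoids this term because its metric includes the observed squared increments.

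\subsubsection*{Comparison with Bounds Based on Chaining}

Unlike \eqref{eq:BDR}, Corollary~\ref{cor:balls} takes no supremum over paths or over $h$. It has the local scale $\sigma$ in place of $\sqrt n$, holds for all square-integrable martingales and at all times, and has explicit constants. Uniformity over the scale costs the iterated logarithm in $\ell$.

The dependence on the observed path matters. Let $\cH=[0,1]$ with uniform $\pi$, and let $\bar Z_i(h)=\xi_i\mathbf 1\{x_i\le h\}$ in setting (U), for distinct predictable points $x_i\in(0,1)$. Let $1/(Ln)$ be the length of the shortest of the $n+1$ cells into which $x_1,\dots,x_n$ cut the interval. A ball of radius $\varepsilon\le\sqrt n$ contains at least $\lfloor\varepsilon^2\rfloor+1$ cells, so its mass is at least $\varepsilon^2/(Ln)$. By Corollary~\ref{cor:balls} and Jensen's inequality, with probability at least $1-\delta$, for all $n$ and all $h$ with $\sigma^2=\#\{i\le n:x_i\le h\}>0$,
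\[
|\bar M_n(h)|\le\sigma\left(3.52\sqrt{2+\ln\frac{Ln}{\sigma^2}}+\sqrt{2\ell}+2\right).
\]
Here $L$ is read off the sample, and every point mass has infinite KL-divergence. No bound of order $o(n)$ holds for all designs. Indeed, bisection places all points with $\xi_i=1$ to the left of the others, and then $\max_h\bar M_n(h)$ is about $n/2$.

The chained PAC-Bayesian bound of \cite{CSDD22} uses independent samples, fixed nets, fixed $\lambda_k$, and a separate confidence level for each scale. The bounds of \cite{AAV18,ZTL22,Liu25} concern expectations and use a deterministic metric. For such a metric, the ball integral with the best $\pi$ and the worst $h$ has the order of the expected Gaussian supremum \cite{Tal87}. Theorem~\ref{thm:lower} addresses the finer question of the constants for martingales.

\section{Discussion}

The PAC-Bayes-Bernstein inequality is the one-level case of a family of inequalities in which information and variance are exchanged at several rates. The additional levels exploit the dependence between the martingales, as revealed by the observed path. For square-integrable increments, the coefficients of all levels are optimal.

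We have not sharpened the PAC-Bayes-kl inequality of \cite{SLC12} itself, but it can be combined with our results. Applied to the differences $\bar Z_i(h)-\bar Z_i(g)$ with reference distribution $\pi\otimes\pi$, Theorem~\ref{thm:closed} bounds $\langle\bar M_n,\rho\rangle-\langle\bar M_n,\rho_0\rangle$ through any coupling of $\rho$ and $\rho_0$. This transfers a kl bound from $\rho_0$ to a nearby $\rho$.

The best constant in Theorem~\ref{thm:closed} remains open. In setting (U) it lies between $1.164$ and $1.243$.

\appendices

\section{Proof of the Identity for Individual Chains}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:identity}]
Put $e_k=x-x_k$. Since $x_{k+1}-x_k=e_k-e_{k+1}$, for $1\le k<N$ we have
\[
A_k=\theta_k+\lambda_ke_k,\qquad A_{k+1}=\theta_k+\lambda_{k+1}e_k .
\]
Therefore
\[
\frac{A_k}{\lambda_k}-\frac{A_{k+1}}{\lambda_{k+1}}=w_k\theta_k,\qquad
\frac{\|A_k\|^2}{\lambda_k}-\frac{\|A_{k+1}\|^2}{\lambda_{k+1}}=w_k\|\theta_k\|^2-(\lambda_{k+1}-\lambda_k)\|e_k\|^2 ,
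\]
where the cross terms cancel in the second equation. Summing over $k$ and using $A_1=\lambda_1x$ gives \eqref{eq:id1} and \eqref{eq:id2}.
\end{IEEEproof}

\section{Proofs of the Chained PAC-Bayesian Theorems}

The standard tools used here are stated in Appendix~\ref{app:back}.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:fixed}]
Let $w_k=1/\lambda_k-1/\lambda_{k+1}$, with $w_m=1/\lambda_m$ if $m$ is finite. Then $\sum_{j\ge k}w_j=1/\lambda_k$. For $h_1,\dots,h_k\in\cH$, and with $h_0$ the zero combination, put
\[
\theta_k=\sum_{j=1}^k\lambda_j(h_j-h_{j-1})=\lambda_kh_k-\sum_{j=1}^{k-1}(\lambda_{j+1}-\lambda_j)h_j .
\]
We have $|\theta_k|_1\le2\lambda_k-\lambda_1$. By Lemma~\ref{lem:super} and Tonelli's theorem,
\[
W_{k,n}=\int e^{\bar M_n(\theta_k)-\|\theta_k\|_n^2/2}\,d\Pi\qquad\text{and}\qquad W_n=\lambda_1\sum_{k=1}^mw_kW_{k,n}
\]
are nonnegative supermartingales starting at $1$. By Lemma~\ref{lem:ville}, with probability at least $1-\delta/2$ we have $W_n\le2/\delta$ for all $n$. The rest of the argument is deterministic on this event.

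Fix $n$ and a chain for which the right side of \eqref{eq:fixed} is finite. Let $T=\sum_k(\lambda_k-\lambda_{k-1})D_{k-1}$, and evaluate $\theta_k$ at $(H_1,\dots,H_k)$. All expectations below are finite. This is because $\bar M_n$ is bounded on $\cH$ in setting (B), while in setting (U) the Cauchy--Schwarz inequality gives
\begin{equation}
|\bar M_n(\theta)|\le\sqrt{3n}\,\|\theta\|_n .
\label{eq:lip}
\end{equation}
By Lemma~\ref{lem:DV} and the inequality $\ln y\le\ln\frac2\delta-1+\frac\delta2y$,
\[
\E\bar M_n(\theta_k)\le I_k+\tfrac12\E\|\theta_k\|_n^2+\ln\tfrac2\delta-1+\tfrac\delta2W_{k,n}.
\]
Multiplying by $w_k$ and summing, we get for every finite $N\le m$
\begin{equation}
\E\bar M_n\Big(\sum_{k=1}^Nw_k\theta_k\Big)\le\sum_{k=1}^Nw_kI_k+\frac12\sum_{k=1}^Nw_k\E\|\theta_k\|_n^2+\Big(\ln\frac2\delta-1\Big)\sum_{k=1}^Nw_k+\frac1{\lambda_1}.
\label{eq:partial}
\end{equation}

Apply Lemma~\ref{lem:identity} with $x=H$ and $x_k=H_k$. If $m$ is finite, then $A_m=\theta_m$. Hence $\sum_{k=1}^mw_k\theta_k=H$ and $\sum_{k=1}^mw_k\E\|\theta_k\|_n^2=T$, and we take $N=m$ in \eqref{eq:partial}.

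If $m=\infty$, the conditions on $\lambda_k$ force setting (U). By \eqref{eq:id2}, $\sum_kw_k\E\|\theta_k\|_n^2\le T$ and $\E\|A_N/\lambda_N\|_n^2\le T/\lambda_N\to0$. By \eqref{eq:id1} and \eqref{eq:lip}, the left side of \eqref{eq:partial} tends to $\E\bar M_n(H)$ as $N\to\infty$.

In both cases we obtain
\begin{equation}
\langle\bar M_n,\rho\rangle\le\frac{\ln\frac2\delta}{\lambda_1}+\sum_{k=1}^mw_kI_k+\frac T2 .
\label{eq:wform}
\end{equation}
The sequence $I_k$ is nondecreasing, so exchanging the order of summation gives $\sum_kw_kI_k=\sum_k(I_k-I_{k-1})/\lambda_k$. The same argument applies to $-\bar Z_i$, and a union bound finishes the proof.
\end{IEEEproof}

In the next two proofs we describe the distortions of a plan by a step function. Let $d(t)=d_j$, where $j$ is the last step with $\lambda_j\le t$, and let $d(t)=\sigma^2$ for $t<\lambda_1$. Since $d_j$ decreases to zero,
\begin{equation}
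\sum_j\lambda_j(d_{j-1}-d_j)=\int_0^\infty d(t)\,dt .
\label{eq:area}
\end{equation}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:tuned}]
\emph{Grids.} For $i\in\mathbb Z$ and $s=2^i$, define a grid $a_1<a_2<\cdots$. In setting (U) let $a_k=k^2/s$. In setting (B) take those numbers $k^2/s$, $k\ge1$, that are smaller than $1/(2K)$, followed by $1/(2K)$. In both cases
\begin{equation}
a_1\le\frac1s,\qquad\big(\sqrt{a_{k+1}}-\sqrt{a_k}\big)^2\le\frac1s,\qquad\sum_k\frac1{a_k}\le1.645\,s+2K .
\label{eq:grid}
\end{equation}

For every $i$ and every grid index $k_0$, apply Theorem~\ref{thm:fixed} with parameters $(a_k)_{k\ge k_0}$ and failure probability
\[
\delta_{i,k_0}=\frac{2\delta}{3(|i|+1)(|i|+2)}\,2^{-k_0}.
\]
As $\Pi$ take the following Markov chain. Its first element is drawn from $\pi$. At every later level a fair coin decides whether to repeat the previous element or to draw a new one from $\pi$. The numbers $\delta_{i,k_0}$ sum to at most $\delta$, and we work on the event where all these applications succeed.

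\emph{Rounding.} Fix $n$, $\rho$, and a plan. Denote the sum of the first two terms on the right of \eqref{eq:tuned} by $C(\lambda)$, and assume that it is finite. Let $i$ be an integer nearest to $\log_2\sigma$, and let $u$ be uniform on $(0,1)$. If $\lambda_j\le a_1$, put $\tilde\lambda_j=a_1$. Otherwise $a<\lambda_j\le a'$ for consecutive grid points $a,a'$, and we put
\[
\tilde\lambda_j=a'\ \text{ if }\ u\le\frac{1/a-1/\lambda_j}{1/a-1/a'},\qquad\tilde\lambda_j=a\ \text{ otherwise}.
\]
The same $u$ is used for all $j$, so $\tilde\lambda_j$ is nondecreasing. For an infinite plan it tends to infinity. When $\lambda_j>a_1$ we have $\E_u[1/\tilde\lambda_j]=1/\lambda_j$ and
\[
\E_u[\tilde\lambda_j]-\lambda_j=a+a'-\frac{aa'}{\lambda_j}-\lambda_j\le\big(\sqrt{a'}-\sqrt a\big)^2 .
\]
By \eqref{eq:grid}, in all cases $\E_u[1/\tilde\lambda_j]\le1/\lambda_j$ and $\E_u[\tilde\lambda_j]\le\lambda_j+1/s$. We can therefore fix $u$ so that
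\begin{equation}
C(\tilde\lambda)\le C(\lambda)+\frac{\sigma^2}{2s}.
\label{eq:round}
\end{equation}

\emph{The chain.} Let $G_1,G_2,\dots$ be produced by the steps of the plan, independently given $H$. For each $j$,
\begin{equation}
\KL\big(\mathrm{law}(G_1,\dots,G_j)\,\big\|\,\pi^{\otimes j}\big)\le r_1+\dots+r_j .
\label{eq:add}
\end{equation}
If all $j$ steps are approximation steps, this follows by conditioning on $H$ and convexity of the KL-divergence. If step $j$ is exact, it follows from the chain rule, starting with $G_j=H$.

Let $a_{k_0}=\tilde\lambda_1$. For $k\ge k_0$, let $j(k)$ be the last step with $\tilde\lambda_j\le a_k$, and put $H_k=G_{j(k)}$. This is a chain for $\rho$; in particular, in setting (B) its last element is $H$.

The vector $(H_{k_0},\dots,H_k)$ is obtained from $(G_1,\dots,G_{j(k)})$ by deleting and repeating coordinates. The same map sends $\pi^{\otimes j(k)}$ to the marginal of $\Pi$ conditioned on one outcome of its first $k-k_0$ coins. The unconditional marginal is at least $2^{-(k-k_0)}$ times this measure. By data processing and \eqref{eq:add},
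\[
I_k\le(k-k_0)\ln2+\sum_{j:\,\tilde\lambda_j\le a_k}r_j,
\qquad\text{and so}\qquad
\sum_{k\ge k_0}w_kI_k\le\ln2\sum_{k>k_0}\frac1{a_k}+\sum_j\frac{r_j}{\tilde\lambda_j}.
\]
By \eqref{eq:area}, the quantity $T$ in \eqref{eq:wform} equals $\sum_j\tilde\lambda_j(d_{j-1}-d_j)$. Moreover, $(|i|+1)(|i|+2)\le(2+|\log_2\sigma|)^2$, which gives
\[
\frac1{a_{k_0}}\ln\frac2{\delta_{i,k_0}}\le\frac{\ell+k_0\ln2}{a_{k_0}}\le\frac\ell{\tilde\lambda_1}+\ln2\sum_{k\le k_0}\frac1{a_k}.
\]
Substituting these estimates into Theorem~\ref{thm:fixed} and using \eqref{eq:grid} and \eqref{eq:round}, we obtain
\[
|\langle\bar M_n,\rho\rangle|\le C(\lambda)+\frac{\sigma^2}{2s}+1.141\,s+2K\ln2 .
\]
Finally, $s/\sigma\in[1/\sqrt2,\sqrt2]$, and the convex function $1/(2y)+1.141y$ is below $2$ at both ends of this interval.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:closed}]
We work on the event of Theorem~\ref{thm:tuned} and assume that the right side of \eqref{eq:closed} is finite.

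Let ${\cal P}$ consist of the pair $(0,\sigma^2)$ and the pairs $(r,d)$ of all steps. By Lemma~\ref{lem:DV}, every approximation step satisfies $r+\beta^2d/2\ge\langle F_\beta,\rho\rangle$. Equality holds for the kernel
\[
Q_h(dg)=e^{F_\beta(h)-\beta^2\|h-g\|_n^2/2}\,\pi(dg).
\]
Hence $\Phi(\beta)$ is the minimum of $r+\beta^2d/2$ over ${\cal P}$, and the minimum is attained.

For $u\in[0,1)$ and $j\in\mathbb Z$ put $\beta_j=5^{j+u}$. A change of variables gives
\[
\int_0^1\sum_{j\in\mathbb Z}\frac{\Phi(\beta_j)}{\beta_j}\,du=\frac{J_n(\rho)}{\ln5}.
\]
Fix $u$ for which the sum is at most this value, and let $(r_j,d_j)\in{\cal P}$ be a minimizer at $\beta_j$. We have $d_j\le\sigma^2$, since $\Phi(\beta)\le\beta^2\sigma^2/2$. Adding the two inequalities that compare the minimizers at $\beta_j$ and $\beta_{j+1}$ shows that $d_{j+1}\le d_j$.

Put $\lambda_j=\beta_j/2$ and $d(t)=d_j$ on $[\lambda_j,\lambda_{j+1})$. Since $\lambda_{j+1}-\lambda_j=2\beta_j$,
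\begin{equation}
\sum_j\frac{r_j}{\lambda_j}+\frac12\int_0^\infty d(t)\,dt=\sum_j\left(\frac{2r_j}{\beta_j}+\beta_jd_j\right)=2\sum_j\frac{\Phi(\beta_j)}{\beta_j}\le\frac2{\ln5}J_n(\rho).
\label{eq:cost}
\end{equation}
In particular, $d_j\to0$ as $j\to\infty$.

Let $\lambda_*=\min\{\sqrt{2\ell}/\sigma,\,1/(2K)\}$. We turn the two-sided sequence into a plan, keeping track of the left side of \eqref{eq:cost}.
\begin{enumerate}
\item Let $j_0$ be the last index with $\lambda_{j_0}\le\lambda_*$. Delete all earlier indices, raise $\lambda_{j_0}$ to $\lambda_*$, and set $d(t)=\sigma^2$ for $t<\lambda_*$. This adds at most $\lambda_*\sigma^2/2$.
\item Delete the finitely many initial indices with $d_j=\sigma^2$. All remaining pairs come from steps. If the exact step occurs, delete everything after its first occurrence. Neither operation changes $d(t)$ or adds to the cost.
\item In setting (B), delete the steps with $\lambda_j>1/(2K)$. If the exact step is not among those left, append it with parameter $1/(2K)$. This does not increase $d(t)$ and adds at most $2K\,\KL(\rho\|\pi)$.
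\end{enumerate}
The result is a plan whose first parameter is at least $\lambda_*$. The claim follows from \eqref{eq:tuned}, \eqref{eq:area}, and the inequality $\ell/\lambda_*+\lambda_*\sigma^2/2\le\sigma\sqrt{2\ell}+2K\ell$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:balls}]
Redefine $R(\varepsilon)=0$ for $\varepsilon\ge\sigma$. Restricting the integral in $F_\beta(h)$ to $B_n(h,\varepsilon)$ shows that $\Phi(\beta)\le R(\varepsilon)+\beta^2\varepsilon^2/2$ for $\varepsilon<\sigma$. For $\varepsilon\ge\sigma$ this holds by the definition of $\Phi$.

Let $\varepsilon(\beta)=\inf\{\varepsilon>0:R(\varepsilon)\le\beta^2\varepsilon^2/2\}\le\sigma$. Then $\Phi(\beta)\le\beta^2\varepsilon(\beta)^2$, and $\varepsilon(\beta)>\varepsilon$ implies $\beta<\sqrt{2R(\varepsilon)}/\varepsilon$. Therefore
\[
J_n(\rho)\le\int_0^\infty\varepsilon(\beta)^2\,d\beta\le\int_0^\sigma2\varepsilon\,\frac{\sqrt{2R(\varepsilon)}}\varepsilon\,d\varepsilon=2\sqrt2\int_0^\sigma\sqrt{R(\varepsilon)}\,d\varepsilon .
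\]
It remains to note that $4\sqrt2/\ln5<3.52$.
\end{IEEEproof}

\section{Proofs of the Lower Bounds}

The construction adapts the linear feedback scheme of Schalkwijk and Kailath \cite{SK66}, whose source coding counterpart is studied in \cite{Pra07}.

Let $\xi_1,\dots,\xi_N$ be independent uniform signs. For $a\in(0,1)$, let $U_{a,N}$ be the set of integer multiples of $a^N$ in $[-\frac1{1-a},\frac1{1-a}]$. Each $u\in U_{a,N}$ defines a predictable sequence
\[
y_1(a,u)=u,\qquad y_{i+1}(a,u)=\frac{y_i(a,u)-\xi_i}a .
\]

\begin{lemma}
\label{lem:SK}
Fix $a,b\in(0,1)$ and let $N\to\infty$. Then $\ln|U_{a,N}|=N\ln\frac1a+O(1)$. There are sample-dependent points $u_a\in U_{a,N}$, chosen separately for each $a$, such that in probability
\[
\frac1N\sum_{i=1}^Ny_i(a,u_a)\,\xi_i\to1,\qquad\frac1N\sum_{i=1}^Ny_i(a,u_a)\,y_i(b,u_b)\to\frac1{1-ab}.
\]
\end{lemma}

\begin{IEEEproof}
The first claim is immediate. Put $x_i^a=\sum_{j=i}^Na^{j-i}\xi_j$, so that $|x_i^a|\le1/(1-a)$ and $x_{i+1}^a=(x_i^a-\xi_i)/a$. Choose $u_a$ within $a^N$ of $x_1^a$. Then $|y_i(a,u_a)-x_i^a|\le a^{N-i+1}$, so replacing $y$ by $x$ changes both sums by $O(1)$.

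Allow $b=0$, with $x_i^0=\xi_i$. The sum $\sum_ix_i^ax_i^b$ has mean $N/(1-ab)+O(1)$. It is a quadratic form in $\xi$ whose matrix has operator norm at most $1/((1-a)(1-b))$. Its variance is at most twice the squared Frobenius norm of that matrix, which is $O(N)$. Chebyshev's inequality gives both limits.
\end{IEEEproof}

For increments $\bar Z_i(h)=z_i(h)\xi_i$ with predictable $z_i$, setting (U) gives $\|h\|_n^2=\sum_iz_i(h)^2$ and $\|h-g\|_n^2=\sum_i(z_i(h)-z_i(g))^2$. Below, all limits in $N$ are in probability.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:lower}(a)]
Fix $\tau>0$ and put $a=e^{-\tau}$. Divide $n=mN$ rounds into $m$ blocks of length $N$. An index is a vector $(u_1,\dots,u_m)$ with entries in $U_{a,N}\cup\{*\}$. In block $k$ its increments are zero if $u_k=*$. Otherwise they are $(2\tau/\lambda_k)\,y_i(a,u_k)\xi_i$, computed from the signs of that block.

Under $\Pi$, the $u_k$ are independent and uniform on $U_{a,N}$, and $H_k=(u_1,\dots,u_k,*,\dots,*)$. As the chain take the point mass given by the choices of Lemma~\ref{lem:SK} in all blocks. As $N\to\infty$,
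\[
\frac{\langle\bar M_n,\rho\rangle}N\to\sum_{k=1}^m\frac{2\tau}{\lambda_k},\qquad
\frac{\Delta I_k}{N\lambda_k}\to\frac\tau{\lambda_k},\qquad
\frac{\lambda_k\Delta D_k}{2N}\to\frac\tau{\lambda_k}\cdot\frac{2\tau}{1-e^{-2\tau}} .
\]
The last factor tends to $1$ as $\tau\to0$. If one term of \eqref{eq:intro} is reduced by a constant factor, then for small enough $\tau$ the inequality fails with probability tending to one.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:lower}(b) and (c)]
Fix $\tau>0$ and a finite set $P\subset(0,1]$ containing $1$. Put $n=N$, $a=e^{-\tau}$, and $b_p=e^{-\tau p}$. The indices are pairs $(p,u)$ with $p\in P$ and $u\in U_{b_p,N}$, and
\[
\bar Z_i(p,u)=\frac{1-b_p^2}{1-ab_p}\,y_i(b_p,u)\,\xi_i .
\]
Under $\pi$, first $p$ and then $u$ are chosen uniformly. Let $h_p=(p,u_{b_p})$, and let $\rho$ be the point mass at $h_1$.

Put $r[p]=-\ln\pi(\{h_p\})$ and $d[p]=\|h_1-h_p\|_N^2$, and also $r[0]=0$ and $d[0]=\sigma^2$. Note that $r[1]=\KL(\rho\|\pi)$ and $d[1]=0$. By Lemma~\ref{lem:SK} and the identity $(1-ab)^2-(1-a^2)(1-b^2)=(b-a)^2$, for $p\in P\cup\{0\}$ we have
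\[
\frac{\langle\bar M_N,\rho\rangle}N\to1,\qquad\frac{r[p]}N\to\tau p,\qquad
\frac{2\tau\,d[p]}N\to\frac{2\tau}{1-a^2}\left(\frac{b_p-a}{1-ab_p}\right)^2 .
\]
As $\tau\to0$, the last expression tends to
\[
f(p)=\left(\frac{1-p}{1+p}\right)^2 .
\]
For fixed $\tau$, the quantities $\ell$, $\sigma$, and $\sigma\sqrt\ell$ are $o(N)$.

For (b), take $P=\{1/3,1\}$. Use the plan whose first step produces $h_{1/3}$ and whose second step is exact, with $\lambda_1=4\tau/3$ and $\lambda_2=4\tau$. Let $N\to\infty$ and then $\tau\to0$. Since $f(1/3)=1/4$, each of the four terms of the sum in \eqref{eq:tuned}, divided by $N$, tends to $1/4$. Replacing $r_2$ by $r_2-\eta r_1$ lowers the limit of their sum to $1-\eta/12$. For small $\tau$ the modified inequality therefore fails with probability tending to one.

For (c), take $P=\{p_1,\dots,p_q\}$ with $p_l=l/q$, and let $p_0=0$. The function $-f'(p)=4(1-p)/(1+p)^3$ is decreasing on $[0,1]$. Hence the positive numbers $\Delta_l=f(p_{l-1})-f(p_l)$ decrease, and $\beta_l=2\tau/\sqrt{q\Delta_l}$ increases with $l$. Put $\beta_0=0$ and $\beta_{q+1}=\infty$. On $(\beta_l,\beta_{l+1})$ use the bound $\Phi(\beta)\le r[p_l]+\beta^2d[p_l]/2$. This gives
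\[
J_N(\rho)\le\sum_{l=1}^q\left(\frac{r[p_l]-r[p_{l-1}]}{\beta_l}+\frac{\beta_l}2\big(d[p_{l-1}]-d[p_l]\big)\right).
\]
Divide by $N$, and let $N\to\infty$ and then $\tau\to0$. The right side tends to $\sum_l\sqrt{\Delta_l/q}$. As $q\to\infty$, this Riemann sum converges to
\[
\int_0^1\sqrt{-f'(p)}\,dp=\int_0^1\frac{4v^2}{1+v^2}\,dv=4-4\arctan1,
\]
where we substituted $v=\sqrt{(1-p)/(1+p)}$. Since $\langle\bar M_N,\rho\rangle/N\to1$, any constant below the reciprocal of this value fails with probability tending to one, for large $q$ and small $\tau$.
\end{IEEEproof}

\section{Background}
\label{app:back}

\begin{lemma}[Change of Measure \cite{DV75}]
\label{lem:DV}
For distributions $\mu,\nu$ and a $\mu$-integrable function $\phi$, we have $\int\phi\,d\mu\le\KL(\mu\|\nu)+\ln\int e^\phi\,d\nu$.
\end{lemma}

\begin{lemma}[Ville's Inequality \cite{Vil39}]
\label{lem:ville}
If $(W_n)$ is a nonnegative supermartingale with $W_0=1$, then $\mathbb P(\exists n:W_n\ge1/\delta)\le\delta$ for every $\delta\in(0,1)$.
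\end{lemma}

In setting (B), the next lemma is the Bernstein-type estimate used in \cite{SLC12}. In setting (U) it is due to Delyon \cite{Del09}. We include the short proof.

\begin{lemma}
\label{lem:super}
If $K|\theta|_1\le1$, then $\exp\big(\bar M_n(\theta)-\frac12\|\theta\|_n^2\big)$ is a supermartingale.
\end{lemma}

\begin{IEEEproof}
Let $Z=\bar Z_i(\theta)$ and $v=\E[Z^2|\cF_{i-1}]$. In setting (B) we have $|Z|\le1$, so $e^Z\le1+Z+(e-2)Z^2$. This gives $\E[e^Z|\cF_{i-1}]\le e^{(e-2)v}$, as required.

For setting (U), note that $1+x+x^2/3>0$ for all real $x$. The function $\ln(1+x+x^2/3)-x+x^2/6$ vanishes at zero and has derivative $x^3/(9+9x+3x^2)$, so it is nonnegative. Hence $\E[e^{Z-Z^2/6}|\cF_{i-1}]\le1+v/3\le e^{v/3}$.
\end{IEEEproof}

\end{document}
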